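# Sharing Nyström landmarks to provably preserve the spectrum of sketched Koopman operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Nyström estimators of the Koopman operator use two sets of landmarks, one for the inputs and one for the outputs. Their known risk bounds do not depend on whether the two sets coincide. We show that their spectrum does. Consider a bounded kernel, $n$ samples, $m$ landmarks and a ridge parameter $\lambda$. With shared landmarks, the ridge estimator fitted on a trajectory is stable for every $m$. With separately drawn or time-shifted landmarks, the worst-case threshold for stability is $m\asymp\lambda^{-3/2}$. The best tuning of $\lambda$ then leaves an eigenvalue error of order $m^{-2/3}$, against $m^{-1}$ for shared landmarks, so that accuracy $n^{-1/2}$ takes $n^{3/4}$ landmarks instead of $n^{1/2}$. Our upper and lower bounds for separate landmarks match up to logarithms. At the sketch size that gives optimal operator norm rates, separate landmarks can make both ridge and reduced rank regression exponentially unstable, even for white noise and a Gaussian kernel.

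## 1 Introduction

The evolution of a Markov process $(X_t)$ is encoded by its Koopman operator
$$(\mathcal Kh)(x)=\mathbf E[h(X_{t+1})\mid X_t=x].$$
Powers of $\mathcal K$ give forecasts, and its eigenvalues give relaxation times and frequencies. An estimator of $\mathcal K$ should therefore have accurate eigenvalues. It should also be *stable*, with no eigenvalue outside the unit disc, since otherwise some forecasts diverge exponentially.

Kernel estimators of $\mathcal K$ are made scalable by projecting the inputs on the span of $m$ landmarks and the outputs on the span of $m$ more. In a regression problem these two approximations contribute separate errors. A Koopman estimator, however, is iterated, so the two projections act on each other. This paper asks whether it matters that they use the same landmarks, and by how much.

**Related works.** Nyström features were applied to dynamic mode decomposition in [4]. Meanti et al. [11] defined two-sided Nyström versions of kernel ridge regression (KRR), principal component regression and reduced rank regression (RRR), and proved optimal rates in operator norm. Their theorem is stated for equal landmark sets. The decomposition behind it [11, Lemma E.1] allows distinct sets and gives the same rate for KRR. The two sketches also enter additively in the bounds of El Ahmad et al. [5] for structured prediction.

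Caldarelli et al. [2] draw the output landmarks uniformly, or one time step after the input ones. They bound the distance to the unsketched estimator by $\lambda^{-1}m^{-1/2}+\lambda^{-3/2}m^{-1}$ up to logarithms, which is small for $m\gg\lambda^{-2}$. Without sketching, Kostic et al. [9, 10] give spectral bounds that are linear in the operator norm error, and [7] studies prediction from one trajectory. None of these bounds depends on the overlap of the two landmark sets.

With shared landmarks the estimator is a regularized Galerkin method. It is classical that Galerkin compressions of a contraction are contractions, and that their eigenvalue errors are of second order [1]. Christensen [3] obtains root-$n$ eigenvalue estimates for sieve methods. Our bounds for shared landmarks adapt these ideas and serve as a baseline. The new results concern separate landmarks.

**Contributions.** The table summarizes the results for a bounded kernel, omitting logarithms. We prove matching lower bounds for the last three entries of the right column, and we treat every embedding exponent.

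| | Shared | Separate |
|---|---|---|
| Landmarks sufficient for the optimal operator norm rate [11] | $\lambda^{-1}$ | $\lambda^{-1}$ |
| Landmarks for stability | any number | $\lambda^{-3/2}$ |
| Eigenvalue error with tuned $\lambda$ | $m^{-1}+n^{-1/2}$ | $m^{-2/3}+n^{-1/2}$ |
| Landmarks for eigenvalue error $n^{-1/2}$ | $n^{1/2}$ | $n^{3/4}$ |

We also determine how far the spectrum can leave the unit disc below the stability threshold.

**Structure of the paper.** Section 2 fixes the setting, and Section 3 defines the estimators. Section 4 states the main results. Section 5 describes the system behind the lower bounds. All proofs are in the appendices.

## 2 Background

**Notation.** Hilbert spaces are complex, and inner products are antilinear in the first argument. We write $\operatorname{Sp}$ for the spectrum, $\operatorname{spr}$ for the spectral radius, and $P^\perp=I-P$. Constants hidden by $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the constants in the assumptions and on the failure probability $\delta$. They never depend on $n$, $m$ or $\lambda$.

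**Setting.** The process has an invariant law $\pi$, so $\mathcal K$ is a contraction of $L^2_\pi$. The law of a stationary pair $(X_t,X_{t+1})$ is $\rho$. We observe pairs $(x_i,y_i)_{i\le n}$, which either are i.i.d. with law $\rho$ or form a *trajectory*, meaning $y_i=x_{i+1}$.

**Kernel-based learning.** Let $k$ be a real kernel with separable reproducing kernel Hilbert space $\mathcal H$, and let $k_x=k(x,\cdot)$. Let $S:\mathcal H\to L^2_\pi$ be the inclusion, and define
$$\hat Sh=n^{-1/2}(h(x_i))_{i\le n},\qquad \hat Zh=n^{-1/2}(h(y_i))_{i\le n}.$$
We use the operators
$$C=S^*S,\quad L=SS^*,\quad T=S^*\mathcal KS,\quad \hat C=\hat S^*\hat S,\quad \hat C_Y=\hat Z^*\hat Z,\quad \hat T=\hat S^*\hat Z.$$
We abbreviate $C_u=C+uI$ and $\hat C_u=\hat C+uI$, and we set
$$|h|_u^2=\|Sh\|^2+u\|h\|^2.$$
The associated operator norm is also written $|\cdot|_u$.

## 3 Nyström estimators with shared and separate landmarks

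Let $2\le m\le n$. Let $\mathcal I,\mathcal J$ be uniform $m$-subsets of $\{1,\dots,n\}$, independent of the data. The input landmarks are $(x_i)_{i\in\mathcal I}$, and $P_X$ is the orthogonal projection on $\mathcal H_X=\operatorname{span}\{k_{x_i}:i\in\mathcal I\}$. We compare two choices of output projection.

- **Shared landmarks:** $P_Y=P_X$.
- **Separate landmarks:** $P_Y$ projects on $\operatorname{span}\{k_{y_j}:j\in\mathcal J\}$, where either $\mathcal J=\mathcal I$ or $\mathcal J$ is independent of $\mathcal I$.

**Kernel ridge regression.** Acting on observables, the Nyström KRR estimator of [11] is
$$\hat G=\tilde C_\lambda^{-1}P_X\hat TP_Y,\qquad \tilde C_\lambda=P_X\hat CP_X+\lambda I.$$
Equivalently, $\hat Gh$ is the element of $\mathcal H_X$ such that
$$\langle g,\hat C_\lambda\hat Gh\rangle=\langle g,\hat TP_Yh\rangle\qquad\text{for all }g\in\mathcal H_X.\tag{1}$$
The nonzero eigenvalues of $\hat G$ are those of its restriction to $\mathcal H_X$. In particular, appending the input landmarks to the output ones gives the same nonzero spectrum as sharing.

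**Reduced rank regression.** The Nyström RRR estimator of [11] is
$$\hat G_r=\tilde C_\lambda^{-1/2}[\![\tilde C_\lambda^{1/2}\hat G]\!]_r,$$
where $[\![\cdot]\!]_r$ is the singular value decomposition truncated at rank $r$.

The interaction of the two sketches is measured by
$$e=\|\hat ZP_Y^\perp P_X\hat S^*\|.$$
This quantity vanishes for shared landmarks. Otherwise it is quadratic in the sketching errors, because
$$P_Y^\perp P_X=P_Y^\perp(P_Y^\perp-P_X^\perp).\tag{2}$$

**Proposition 3.1 (Growth of forecasts).** *Suppose that $k(x,x)\le K^2$ and $\hat C_Y\preccurlyeq\hat C_\lambda$. Put*
$$q^2=\frac{K^2}{K^2+\lambda}+\frac{e^2}{\lambda^2}.$$
*Then $\operatorname{spr}(\hat G)\le q$, and $\|\hat S\hat G^\ell h\|\le Kq^{\ell-1}\|h\|$ for all $\ell\ge1$. With shared landmarks, $\hat G$ and every $\hat G_r$ have spectral radius below one.*

On a trajectory, $\hat C_Y\preccurlyeq\hat C+(K^2/n)I$. The hypothesis then holds as soon as $\lambda\ge K^2/n$, with no stationarity or mixing.

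## 4 Spectral bounds for the sketched estimators

**Assumptions.** We use the standard conditions on the kernel [6, 11].

**Assumption 4.1 (Bounded kernel).** *$k(x,x)\le K^2$ for all $x$.*

**Assumption 4.2 (Universal kernel).** *The range of $S$ is dense in $L^2_\pi$.*

**Assumption 4.3 (Embedding and spectral decay).** *For some $0<\beta\le\tau\le1$ and all $u>0$,*
$$d(u):=\operatorname*{ess\,sup}_{x\sim\pi}\|C_u^{-1/2}k_x\|^2\le c_\tau u^{-\tau},\qquad \operatorname{tr}(C_u^{-1}C)\le c_\beta u^{-\beta}.$$

Every bounded kernel satisfies Assumption 4.3 with $\beta=\tau=1$ and $c_\tau=c_\beta=K^2$. The next assumption is needed only for the estimation of an eigenvalue. It does not require reversibility.

**Assumption 4.4 (Target eigenvalue).** *The operator $\mathcal K$ is compact, and $\mu\ne0$ is an algebraically simple eigenvalue. There are $\varphi,\psi\in\mathcal H$ of norm at most $B$ such that*
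$$\mathcal KS\varphi=\mu S\varphi,\qquad\mathcal K^*S\psi=\bar\mu S\psi,\qquad\langle S\psi,S\varphi\rangle=1.$$

We fix a circle $\Gamma$ of radius $r_0\le|\mu|/2$ around $\mu$ that encloses no other point of $\operatorname{Sp}(\mathcal K)$, with $\|(z-\mathcal K)^{-1}\|\le M$ on $\Gamma$. We also fix a function $\omega$ tending to zero at zero such that
$$\sqrt u\,\|\mathcal K(L+u)^{-1/2}\|\le\omega(u).$$
Such a function exists because $\mathcal K$ is compact and $L$ is injective. We count $\mu,B,r_0,M,\omega$ among the constants of the assumption.

**Rates.** The squared sketching error is at most of order
$$\gamma_m=\Big(\frac{c_1\log m}{m}\Big)^{1/\tau},$$
where $c_1$ is a sufficiently large constant. Below, $c_\lambda$ is also a sufficiently large constant and $c>0$ a sufficiently small one.

**Theorem 4.5 (Stability).** *Let Assumption 4.1 hold, and consider either of the following situations.*

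1. *The data form an arbitrary trajectory, $\lambda\ge K^2/n$, and $\gamma_m$ is computed with $\tau=1$.*
2. *The pairs are i.i.d., Assumption 4.3 holds, $\gamma_m\le\|C\|$ and $\lambda\ge c_\lambda n^{-1/2}$.*

*With separate landmarks, with probability at least $1-\delta$,*
$$\operatorname{spr}(\hat G)^2\le1-\frac{\lambda}{K^2+\lambda}+\frac{36\gamma_m^2}{\lambda^2}.$$
*For $\lambda\le K^2$, the estimator is thus stable once $m/\log m$ exceeds a constant times $\lambda^{-3\tau/2}$.*

**Theorem 4.6 (Eigenvalue error).** *Let Assumptions 4.1–4.4 hold, and let the pairs be i.i.d. Suppose that $c_\lambda n^{-1/(1+\beta)}\le\lambda\le c$ and $\gamma_m\le c\lambda$. With probability at least $1-\delta$, $\hat G$ has exactly one eigenvalue $\hat\mu$ inside $\Gamma$, and*
$$|\hat\mu-\mu|\lesssim\begin{cases}\lambda+n^{-1/2}&\text{for shared landmarks},\\[4pt]\lambda+\dfrac{\gamma_m}{\sqrt\lambda}+\sqrt{\dfrac{\log m}{n}}&\text{for separate landmarks}.\end{cases}$$

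Both theorems single out the condition $\gamma_m\lesssim\lambda^{3/2}$, whereas the operator norm rate needs only $\gamma_m\lesssim\lambda$. For shared landmarks, the choice $\lambda\asymp\gamma_m+n^{-1/2}$ gives the error $\gamma_m+n^{-1/2}$. For separate landmarks, the choice $\lambda\asymp\gamma_m^{2/3}+n^{-1/2}$ gives
$$|\hat\mu-\mu|\lesssim\Big(\frac{\log m}{m}\Big)^{2/(3\tau)}+\sqrt{\frac{\log m}{n}}.\tag{3}$$

**Lower bounds.** Fix $\tau\in(0,1]$. An *admissible system* is a finite, irreducible, reversible Markov chain together with a kernel, satisfying the following with absolute constants:

- Assumptions 4.1–4.3 with $\beta=\tau$;
- the regularity condition $TT^*\preccurlyeq\mathrm{const}\cdot C^2$ of [11].

Where Assumption 4.4 is asserted below, its constants depend only on $\mu$.

**Theorem 4.7 (Sharpness at a given ridge).** *Let the landmarks be separate, put $\gamma=m^{-1/\tau}$, and suppose that*
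$$n^{-1/(1+\tau)}\le\lambda\le c,\qquad\lambda^{-\tau}\le m\le c\,\lambda^{-3\tau/2}.$$
*Each conclusion below holds with probability at least $1-\delta$.*

*(a) There is an admissible system whose successive states are independent such that, for i.i.d. pairs as well as for a trajectory,*
$$\operatorname{spr}(\hat G)\ge1+c\,\gamma^2/\lambda^2.$$
*If $\tau=1$ and $m\ge c^{-1}\lambda^{-1}\log(1/\lambda)$, the kernel can be taken to be $\exp(-\|x-x'\|^2)$ on a subset of $\mathbb R^{2m}$.*

*(b) For each $\mu\in(0,1)$ there is an admissible system satisfying Assumption 4.4 such that, for i.i.d. pairs,*
$$\operatorname{dist}(\mu,\operatorname{Sp}\hat G)\ge c\,\gamma/\sqrt\lambda-c^{-1}n^{-1/2}.$$

*(c) If moreover $m\le c\,(\lambda^3\log(1/\lambda))^{-\tau/2}$, then (a) and (b) also hold for $\hat G_r$, for every rank $r\ge2$.*

The parameters of [11] are $\lambda\asymp n^{-1/(1+\tau)}$ and $m\asymp\lambda^{-\tau}\log n$ when $\beta=\tau$. They lie in this range for large $n$. The spectral radius in (a) is then at least $1+c'(\log n)^{-2/\tau}$. Some forecast grows by a factor $n$ within polylogarithmically many steps, although every true forecast is constant after one step.

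The next result shows that tuning the ridge, even with knowledge of the true eigenvalue, cannot improve the exponent in (3).

**Theorem 4.8 (Sharpness over all ridges).** *Let $c^{-1}\le m\le c\,n^{3\tau/4}$. There is an admissible system satisfying Assumption 4.4 with $\mu=-1$ such that, for i.i.d. pairs and separate landmarks, with probability at least $1-\delta$,*
$$\inf_{\lambda>0}\operatorname{dist}(\mu,\operatorname{Sp}\hat G)\ge c\,m^{-2/(3\tau)}.$$

Up to logarithms, $n^{3\tau/4}$ separate landmarks are therefore necessary and sufficient for worst-case eigenvalue error $n^{-1/2}$, while $n^{\tau/2}$ shared landmarks suffice. For $\tau=1$, the direct implementation costs $n^{5/2}$ operations in the first case and $n^2$ in the second.

## 5 An exactly solvable system

Fix integers $R\in\{1,2\}$ and $1\le N\le m$, real numbers $0<\gamma\le\theta\le1/4$, and a sign $\sigma\in\{-1,1\}$. In this section $\gamma$ is a free parameter.

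**Dynamics.** The state space consists of $R$ *wells*. Each well has $N$ *heavy* states and $m$ *light* states, and $\pi_0$ spreads mass $1/2$ uniformly over each of these two groups. At each step the well index moves according to a symmetric stochastic matrix $Q$, and the position inside the well is redrawn from $\pi_0$. If $R=1$, we set $\mu=1$. If $R=2$, the eigenvalues of $Q$ are $1$ and a fixed $\mu\in[-1,1)\setminus\{0\}$.

**Kernel.** The kernel vanishes between different wells. Inside a well it equals $Rk_0$, where $a=1+\sigma\sqrt\theta$ and
$$k_0(j,j')=a_ja_{j'}+\eta_j\mathbf 1_{j=j'},\qquad(a_j,\eta_j)=\begin{cases}(a,\,N\theta)&j\text{ heavy},\\(1,\,m\gamma)&j\text{ light}.\end{cases}$$

**Landmarks.** The light states of a well fall into four classes: landmarks of both kinds, input landmarks only, output landmarks only, and neither. These classes and the heavy group are the *cells* of the well. We call the landmarks *typical* if every heavy state is a landmark of both kinds and every light cell has at least $c_2m$ elements. Here $c_2$ is a small absolute constant.

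Let $G=(P_XCP_X+\lambda)^{-1}P_XTP_Y$ be the estimator with exact covariances.

**Proposition 5.1 (Population spectrum).** *For typical landmarks and $0<\lambda\le1$, the nonzero eigenvalues of $G$ are those of $Q\operatorname{diag}(z_1,\dots,z_R)$, where $z_s=1-\Lambda_s-\Xi_s$ and*
$$\lambda\lesssim\Lambda_s\lesssim\lambda+\gamma,\qquad\Xi_s=\upsilon_s\,\gamma\,\frac{\sigma\sqrt\theta+2\theta+2\lambda}{\theta+\lambda},\qquad\upsilon_s\asymp1.$$

The term $\Lambda_s$ is the ordinary shrinkage of ridge regression, and $\Xi_s$ is caused by the output projection. For small $\theta=\lambda$, the term $\Xi_s$ has size $\gamma/\sqrt\lambda$ and either sign. It overcomes the shrinkage when $\gamma\gg\lambda^{3/2}$.

## 6 Conclusions

Sketches with the same operator norm guarantees can have very different spectra. Separate landmarks raise the exponent of the required sketch size by a factor $3/2$, and sharing them removes this loss at no computational cost.

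Our lower bounds are worst-case statements: the systems depend on the sketch size, and we prove sharpness for $\beta=\tau$. The eigenvalue upper bound concerns KRR with i.i.d. pairs. We leave open the exact exponents for $\beta<\tau$, the behaviour of principal component regression, and the size of the effect on a fixed smooth system.

---

Each proof below uses a bounded number of random estimates. Each estimate is taken with failure probability $\delta'$, a small fixed fraction of $\delta$, and a union bound is understood. Standard tools are stated in Appendix F.

## A Stability of the Nyström estimators

**Proof of Proposition 3.1.** Let $f=\hat Gh$, $b=\hat ZP_Yh$ and $v=b-\hat Sf$. Equation (1) reads $\lambda f=P_X\hat S^*v$. Hence $\langle\hat Sf,v\rangle=\lambda\|f\|^2$, and
$$\|b\|^2=E+\|v\|^2,\qquad E:=\|\hat Sf\|^2+2\lambda\|f\|^2.$$
The hypotheses give $\|\hat Zf\|^2\le\|\hat Sf\|^2+\lambda\|f\|^2$ and $\|\hat Zf\|^2\le K^2\|f\|^2$. Therefore $(1+\lambda/K^2)\|\hat Zf\|^2\le E$. Moreover,
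$$\hat ZP_Yf=\hat Zf-\lambda^{-1}\hat ZP_Y^\perp P_X\hat S^*v.$$
By Cauchy–Schwarz,
$$\|\hat ZP_Y\hat Gh\|\le\Big(\frac{K^2E}{K^2+\lambda}\Big)^{1/2}+\frac e\lambda\|v\|\le q\,\|\hat ZP_Yh\|.$$
Iterating, and using $\|\hat Sf\|\le\|b\|\le K\|h\|$, proves the forecast bound. An eigenvector $h$ with nonzero eigenvalue has $\hat ZP_Yh\ne0$, so $\operatorname{spr}(\hat G)\le q$. For shared landmarks, $e=0$ and $q<1$.

Finally, $\hat G_r=\Pi\hat G$, where $\Pi$ is a projection of $\mathcal H_X$ that is orthogonal for $\langle\cdot,\hat C_\lambda\cdot\rangle$. If $P_Y=P_X$ and $\hat G_rf=zf\ne0$, then $\Pi f=f$. By (1),
$$|z|\langle f,\hat C_\lambda f\rangle=|\langle\hat Sf,\hat Zf\rangle|\le\|\hat Sf\|\langle f,\hat C_\lambda f\rangle^{1/2}<\langle f,\hat C_\lambda f\rangle.\qquad\square$$

**Proof of Theorem 4.5.** By (2),
$$e\le\|\hat ZP_Y^\perp\|\big(\|\hat SP_Y^\perp\|+\|\hat SP_X^\perp\|\big).$$

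In case 1, apply Lemma F.2 to the empirical laws of the inputs and of the outputs. Sampling without replacement can only help, because the indices in $m$ draws with replacement can be completed to a uniform $m$-subset. We obtain $\|\hat SP_X^\perp\|^2\le\gamma_m$ and $\|\hat ZP_Y^\perp\|^2\le\gamma_m$. These bounds are trivial if $\gamma_m$ exceeds the norm of the corresponding covariance. Also $\|\hat SP_Y^\perp\|^2\le\gamma_m+K^2/n\le2\gamma_m$, so $e\le3\gamma_m$.

In case 2, apply Lemma F.2 to the two landmark samples and the two full samples. It gives
$$\|SP_X^\perp\|^2,\ \|SP_Y^\perp\|^2\le\gamma_m,\qquad\hat C,\ \hat C_Y\preccurlyeq\tfrac32C_{\gamma_m}.\tag{4}$$
Thus $e\le6\gamma_m$. Since $\mathbf E\|\hat C_Y-\hat C\|_{\rm HS}^2\le4K^4/n$, Chebyshev's inequality gives $\hat C_Y\preccurlyeq\hat C_\lambda$. In both cases Proposition 3.1 concludes. $\square$

## B Eigenvalue error of the Nyström KRR estimator

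We prove Theorem 4.6. Write $\gamma=\gamma_m$ and $\epsilon=(n\lambda^{1+\beta})^{-1/2}$, which is small by the choice of $c_\lambda$. Since $\|C\|\ge B^{-2}\ge\gamma$, Lemma F.2 gives (4) and $\frac12C_\lambda\preccurlyeq\hat C_\lambda\preccurlyeq\frac32C_\lambda$. In particular,
$$|f|_\lambda\le2\sup\{|\langle g,\hat C_\lambda f\rangle|:g\in\mathcal H_X,\ |g|_\lambda\le1\}\qquad(f\in\mathcal H_X).\tag{5}$$
For $\Delta\in\{\hat C-C,\ \hat T-T\}$, Chebyshev's inequality in Hilbert–Schmidt norm gives
$$\|\Delta\|\lesssim n^{-1/2},\qquad\|C_\lambda^{-1/2}\Delta\|\lesssim(n\lambda^\beta)^{-1/2}=\epsilon\sqrt\lambda.\tag{6}$$

**Step 1: isolating the eigenvalue.** Let $\iota:(\mathcal H_X,|\cdot|_\lambda)\to L^2_\pi$ be the inclusion. Put $G_0=\iota^*\mathcal K\iota$, so that $\langle g,C_\lambda G_0h\rangle=\langle g,Th\rangle$ on $\mathcal H_X$. With $L_X=SP_XS^*$ we have
$$F:=\iota\iota^*=L_X(L_X+\lambda)^{-1}.$$
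By (4), $L+\lambda\preccurlyeq2(L_X+\lambda)$. Hence $(I-F)^2\preccurlyeq I-F\preccurlyeq2\lambda(L+\lambda)^{-1}$, and $\|\mathcal K-\mathcal KF\|\le\sqrt2\,\omega(\lambda)$.

By Lemma F.1, $\mathcal KF$ has a single simple eigenvalue inside $\Gamma$ and a bounded resolvent on $\Gamma$. By (16), so does $G_0$. For $g,h\in\mathcal H_X$,
$$\langle g,\hat C_\lambda(\hat G-G_0)h\rangle=\langle g,(\hat T-T)P_Yh\rangle-\langle g,TP_Y^\perp h\rangle-\langle g,(\hat C-C)G_0h\rangle.$$
By (4)–(6), $|\hat G-G_0|_\lambda\lesssim\epsilon+\sqrt{\gamma/\lambda}$ on $\mathcal H_X$. This is small, so Lemma F.1 yields the unique eigenvalue $\hat\mu$.

**Step 2: the eigenfunction.** Let $f_0=P_X\varphi$. By (4), $Sf_0$ and $SP_Yf_0$ are within $2B\sqrt\gamma$ of $S\varphi$. Using (6),
$$|\langle g,(\hat TP_Y-\mu\hat C_\lambda)f_0\rangle|\lesssim\sqrt\lambda\,|g|_\lambda.$$
Thus $|(\hat G-\mu)f_0|_\lambda\lesssim\sqrt\lambda$, while $|f_0|_\lambda\asymp1$. Lemma F.1 gives an eigenfunction $\hat f\in\mathcal H_X$ with $|\hat f-f_0|_\lambda+|\hat\mu-\mu|\lesssim\sqrt\lambda$. Consequently
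$$\|\hat f\|\lesssim1,\qquad|\hat f-\varphi|_\lambda+|P_Y\hat f-\varphi|_\lambda+|\hat\mu-\mu|\lesssim\sqrt\lambda.\tag{7}$$

**Step 3: testing against the left eigenfunction.** Put $v=\mathcal KSP_Y\hat f-\hat\mu S\hat f$, so that $\|v\|\lesssim\sqrt\lambda$. Take $g=P_X\psi$ and $h=\hat f$ in (1). The first bound of (6) gives
$$|\langle SP_X\psi,v\rangle|\lesssim\lambda+n^{-1/2}.$$
Replacing $SP_X\psi$ by $S\psi$ costs $O(\sqrt{\gamma\lambda})=O(\lambda)$. Since $S\psi$ is a left eigenfunction and $\hat f\in\mathcal H_X$, we obtain
$$(\hat\mu-\mu)\langle S\psi,S\hat f\rangle=-\mu\langle w,\hat f\rangle+O(\lambda+n^{-1/2}),\qquad w:=P_XP_Y^\perp C\psi.\tag{8}$$
Here $\langle S\psi,S\hat f\rangle=1+O(\sqrt\lambda)$. For shared landmarks $w=0$, and the proof is complete.

**Step 4: testing against $w$.** By (4) and the adjoint of (2), $\|w\|\lesssim\sqrt\gamma$ and $\|Sw\|\lesssim\gamma$. So $|w|_\gamma\lesssim\gamma$ and $\|\hat Sw\|\lesssim\gamma$. Let $\xi_i=\varphi(y_i)-\mu\varphi(x_i)$. These variables are bounded, and $\mathbf E[\xi_i\mid x_i]=0$. Taking $g=w$ in (1) and using (4) and (7),
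$$\hat\mu\lambda\langle w,\hat f\rangle=\langle\hat Sw,\hat ZP_Y\hat f-\hat\mu\hat S\hat f\rangle=\frac1n\sum_{i=1}^n\overline{w(x_i)}\,\xi_i+O(\gamma\sqrt\lambda).$$

Condition on the index sets and let $\mathcal U=\mathcal I\cup\mathcal J$. The pairs outside $\mathcal U$ are independent of $w$. By conditional Chebyshev, they contribute $O(\|Sw\|/\sqrt n)=O(\gamma\sqrt\lambda)$. By Chebyshev again, the pairs in $\mathcal U$ contribute at most
$$|w|_\gamma\,\Big\|\frac1n\sum_{i\in\mathcal U}\xi_iC_\gamma^{-1/2}k_{x_i}\Big\|\lesssim\frac{\gamma\sqrt{m\gamma^{-\beta}}}{n}.$$
Since $m=c_1\gamma^{-\tau}\log m$ and $\gamma\le\lambda\le1$,
$$\frac{\gamma\sqrt{m\gamma^{-\beta}}}{n\lambda}\lesssim\frac{\sqrt{\log m}}{n\lambda^{(\tau+\beta)/2}}\le\epsilon\sqrt{\frac{\log m}{n}}.$$
Hence $|\langle w,\hat f\rangle|\lesssim\gamma/\sqrt\lambda+\sqrt{\log m/n}$. Substituting in (8) concludes. $\square$

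## C The solvable system with exact covariances

Let $\mathbf 1_s$ be the indicator of well $s$.

**Lemma C.1.** *The system of Section 5 has the following properties.*

1. *$\frac\gamma2I\preccurlyeq C\preccurlyeq3I$ and $\|\mathbf 1_s\|^2\le2\|S\mathbf 1_s\|^2$.*
2. *If $h$ has mean zero in every well, then $\|Sh\|^2\le\theta\|h\|^2$.*
3. *$d(u)\le4m$ for all $u\ge0$. If $N=1$, then $d(u)\lesssim1+m\min(1,\gamma/u)$.*
4. *For typical landmarks, $\|SP_X^\perp\|^2+\|SP_Y^\perp\|^2\lesssim\gamma$, and $|P_Yh|_u\lesssim|h|_u$ for all $u\ge0$.*

*Proof.* On each well, $L$ acts on $L^2(\pi_0)$ as $(a_j)\otimes(a_j)$ plus a diagonal operator with entries $\theta/2$ and $\gamma/2$. The variance of $(a_j)$ is $\theta/4$. This gives the bounds on $C$ and item 2. Next,
$$\|h\|_{k_0}^2=\min\Big\{|\zeta|^2+\sum_j|h'_j|^2/\eta_j\ :\ h(j)=\zeta a_j+h'_j\Big\}.$$
Taking $\zeta=1$ shows $\|\mathbf 1\|^2_{k_0}\le2$, which completes item 1.

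For item 3, note that $d(u)=\max_x\sup_h|h(x)|^2/|h|_u^2$, and that the supremum is at most $1/\pi(x)\le4m$. If $N=1$, it is at most $4$ at a heavy state. At a light state, $h(x)$ differs from its average over the light states of the well by at most $\sqrt{2m\gamma}\,\|h\|$. That average is at most $2\|Sh\|$ in modulus.

For item 4, let $h$ vanish on one set of landmarks, and take its optimal decomposition in a well. Summing over light states, $\sum|h'_j|^2\le m\gamma\|h\|^2_{k_0}$. On at least $c_2m$ of them $h'_j=-\zeta$, so $|\zeta|^2\lesssim\gamma\|h\|_{k_0}^2$. Since $h$ vanishes on the heavy states, $\|Sh\|^2\lesssim\gamma\|h\|^2$. The bound on $P_Y$ follows from this and $C\succcurlyeq\gamma/2$. $\square$

**Admissibility.** By item 1, $\mathcal KS=SG_*$ with $\|G_*\|^2\le6$. Hence $TT^*\preccurlyeq6C^2$, and this inequality is unchanged when the kernel is rescaled.

Now let $N=1$, and let $0<t\le1$ satisfy $t\gamma=m^{-1/\tau}$. The kernel $tk$ is strictly positive definite and bounded by an absolute constant. By item 3, its function $d$ satisfies
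$$d(u)\lesssim1+m\min(1,t\gamma/u)\le1+u^{-\tau}.$$
Together with $d(u)\le K^2/u$ and $\operatorname{tr}(C_u^{-1}C)\le d(u)$, this shows that the system with kernel $tk$ is admissible. For $t=1$, item 1 also gives Assumption 4.4 with $B^2=2$ and $\omega(u)=\sqrt{2u}$.

**Proof of Proposition 5.1.** Let $f_s=(P_XCP_X+\lambda)^{-1}P_XS^*\mathbf 1_s$ be the ridge fit of $\mathbf 1_s$, which is supported in well $s$. Let $Uv=\sum_sv_sf_s$, and let $\bar Ph\in\mathbb C^R$ list the means of $P_Yh$ in the wells. Then
$$G=UQ\bar P,\qquad\bar PU=D:=\operatorname{diag}(z_s),\qquad z_s=\int P_Yf_s\,d\pi_0.\tag{9}$$
This identifies the nonzero spectrum. Fix a well and drop the index $s$. The factor $R$ in the kernel cancels the mass $1/R$ of the well, so we may work with $k_0$ and $\pi_0$. Put
$$\Lambda=1-\int f\,d\pi_0,\qquad\Xi=\int P_Y^\perp f\,d\pi_0.$$

*The shrinkage.* By the normal equations, $\Lambda$ is the minimal value of the ridge objective:
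$$\Lambda=\|\mathbf 1-f\|_{\pi_0}^2+\lambda\|f\|^2.$$
Comparison with $P_X\mathbf 1$ gives $\Lambda\lesssim\lambda+\gamma$. The inequality $\|f\|^2\ge\|f\|_{\pi_0}^2/3$ gives $\Lambda\gtrsim\lambda$.

*The ridge coefficients.* Let $p$ be the number of light input landmarks, and $\nu=m/p\asymp1$. Let $u_0$ and $u_1$ be the averages of $k_0(j,\cdot)$ over the heavy states and over the light input landmarks. By uniqueness and permutation symmetry, $f=\alpha_0u_0+\alpha_1u_1$. Set
$$V=\begin{pmatrix}a^2+\theta&a\\a&1+\gamma\end{pmatrix},$$
with rows and columns indexed by $0,1$. The heavy value and the light mean of $f$ form the vector $V\alpha$. The variance of $f$ on the light states is $(\nu-1)\gamma^2\alpha_1^2$, and $\|f\|^2=\alpha^\top V\alpha+(\nu-1)\gamma\alpha_1^2$. Twice the objective is therefore
$$\|\mathbf 1-V\alpha\|^2+2\lambda\,\alpha^\top V\alpha+b\,\alpha_1^2,\qquad b=(\nu-1)\gamma(\gamma+2\lambda).$$
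With $W=V(V+2\lambda)$, the first-order condition gives
$$\alpha_1\big(1+b\,(W^{-1})_{11}\big)=\big[(V+2\lambda)^{-1}\mathbf 1\big]_1=\frac{\sigma\sqrt\theta+2\theta+2\lambda}{a^2(\gamma+2\lambda)+(\theta+2\lambda)(1+\gamma+2\lambda)}.\tag{10}$$
The denominator is of order $\theta+\lambda$. Since $V\succcurlyeq\gamma I$, we have $0\le b(W^{-1})_{11}\le\nu-1$.

*The output projection.* Let $X$ and $Y$ be the two sets of landmark states in the well. Write $P_Y^\perp f=\sum_j\kappa_jk_0(j,\cdot)$. Its value at $j$ is $\zeta a_j+\eta_j\kappa_j$, where $\zeta=\sum_j\kappa_ja_j$. Outside $Y$, the coefficients $\kappa_j$ are those of $f$, and they sum to $\alpha_1|X\setminus Y|/p$. On $Y$ the function vanishes, so $\kappa_j=-\zeta a_j/\eta_j$ there. Solving for $\zeta$ and integrating gives
$$\Xi=\alpha_1\,\frac{|X\setminus Y|}{p}\left(\frac{\pi_0(Y^c)}{1+\sum_{j\in Y}a_j^2/\eta_j}+\frac\gamma2\right).$$
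For typical landmarks, $|X\setminus Y|/p\asymp1$ and the sum is at least $c_2/\gamma$. So $\Xi$ equals $\gamma\alpha_1$ times a positive factor of order one, and (10) concludes. $\square$

We record one consequence. Put $\vartheta=\lambda+\gamma$. The bound on $\Lambda$ and Lemma C.1 give $\frac\vartheta2\|f_s-\mathbf 1_s\|^2\le|f_s-\mathbf 1_s|_\lambda^2\lesssim\vartheta$. Hence
$$\|f_s\|\lesssim1,\qquad\|S(f_s-\mathbf 1_s)\|+\|S(P_Yf_s-\mathbf 1_s)\|+|1-z_s|\lesssim\sqrt\vartheta.\tag{11}$$

## D The solvable system with finitely many samples

In this appendix the landmarks are separate. The data are i.i.d. pairs or, when $R=1$, a trajectory. We assume that $m/(N\log2N)$ is large enough and that $m\log m/n$ is small enough. Let $\hat\rho$ be the empirical law of the pairs. Fix $u\ge0$ and put
$$\varepsilon_0=\frac1{\sqrt n}+\frac mn,\qquad\varepsilon_1=\sqrt{\frac{d(u)}n}+\frac mn,\qquad\varepsilon_2=\sqrt{\frac{d(u)\log m}{n}}.$$
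All three are small, since $d(u)\le4m$.

**Lemma D.1.** *With probability at least $1-\delta'$, the landmarks are typical and the following holds. For every $\lambda\ge u$, every $h\in\mathcal H$, and every function $\chi(x,y)$ that is bounded by one and constant on products of cells,*
$$|(\hat\rho-\rho)[\chi]|\lesssim\varepsilon_0,\qquad|(\hat\rho-\rho)[h(x)\chi]|+|(\hat\rho-\rho)[h(y)\chi]|\lesssim\varepsilon_1|h|_\lambda,\tag{12}$$
$$\|C_\lambda^{-1/2}(\hat C-C)C_\lambda^{-1/2}\|+\|C_\lambda^{-1/2}(\hat T-T)C_\lambda^{-1/2}\|+|\hat G-G|_\lambda\lesssim\varepsilon_2.\tag{13}$$

*Proof. Typicality.* Condition on $\mathcal I,\mathcal J$. For a trajectory, $\mathbf E|\mathcal I\cap(\mathcal J+1)|\le m^2/n$, so we may assume that this overlap is at most $m/2$. The landmarks then come from at most $2m$ independent draws, which are pairs or single states.

Each draw involves a given light state with probability at most $1/m$. At least $m/2$ draws each have probability $\gtrsim1/m$ of supplying that state as an input landmark only, and likewise as an output landmark only. The state therefore falls in each of the four classes with probability $\gtrsim1$. One draw changes the size of a class by at most four, so the bounded differences inequality gives the required sizes. A heavy state is missed with probability at most $4Ne^{-m/(4N)}$ in total.

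*Proof of (12).* There are at most $100$ products of cells, so it suffices to treat the indicator $\chi$ of one of them, with $\lambda=u$. Call an index *bad* if its pair shares a draw with the landmarks. There are at most $4m$ bad indices.

Given the landmark draws, $\chi$ is fixed, and the other pairs have law $\rho$ and are $1$-dependent. Apply Chebyshev's inequality to the sums of $\chi(x_i,y_i)$ and of $\chi(x_i,y_i)C_u^{-1/2}k_{x_i}$ over these pairs. Their centred contributions are $O(n^{-1/2})$ and $O(\sqrt{d(u)/n})\,|h|_u$.

Let $n_x$ count the bad indices with $x_i=x$. Given the index sets, the $x_i$ are i.i.d. on at most $4m$ states, so $\mathbf E\sum_xn_x^2/\pi(x)\lesssim m^2$. By Markov and Cauchy–Schwarz, $\sum_{i\text{ bad}}|h(x_i)|\lesssim m\|Sh\|$ for all $h$. The bad indices thus contribute $O(m/n)$ and $O(m/n)\|Sh\|$. The argument for $h(y)$ is identical.

*Proof of (13).* Again it suffices to bound the first two terms at $\lambda=u$. The centred summands have dimension at most $4m$, norm at most $2d(u)$, and both matrix variances at most $d(u)$. Apply Lemma F.3 to the even and odd indices separately. In particular $\frac12C_\lambda\preccurlyeq\hat C_\lambda\preccurlyeq\frac32C_\lambda$, so (5) holds. The bound on the third term follows from Lemma C.1(4) and the identity
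$$\langle g,\hat C_\lambda(\hat G-G)h\rangle=\langle g,(\hat T-T)P_Yh\rangle-\langle g,(\hat C-C)Gh\rangle\qquad(g\in\mathcal H_X).\qquad\square$$

For small $\vartheta$, let $z$ be the eigenvalue of $QD$ close to $\mu$. The matrix $QD$ is similar to $D^{1/2}QD^{1/2}$, so the min–max principle gives
$$z/\mu\in[\min_sz_s,\ \max_sz_s].\tag{14}$$

**Lemma D.2.** *Put $\varsigma=\sqrt\vartheta$ if $|\mu|=1$, and $\varsigma=1$ otherwise. With probability at least $1-2\delta'$, the following holds for all positive $\lambda\ge u$ with $\vartheta$ below a small constant. The operator $\hat G$ has exactly one eigenvalue $\hat z$ inside $\Gamma$, and*
$$|\hat z-z|\lesssim\begin{cases}\sqrt\vartheta\,\varepsilon_0&\text{if }|\mu|=1,\\ n^{-1/2}+(\sqrt\vartheta+\gamma/\vartheta)\,\varepsilon_0+\varepsilon_1^2&\text{otherwise}.\end{cases}$$
*This eigenvalue is simple, and the resolvent is $O(1)$ on $\Gamma$ in the norm $|\cdot|_\lambda$. There is an eigenfunction $\hat f$ with $|\hat f|_\lambda\asymp1$ and $\|\hat f\|\lesssim1+\varsigma\varepsilon_1/\sqrt\lambda$.*

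*Proof. Population eigenfunctions.* Identify vectors of $\mathbb R^R$ with functions that are constant on wells. Let $\varphi$ be a $\pm1$-valued eigenvector of $Q$ for $\mu$. By (11), $QDv=zv$ for some $v=\varphi+O(\sqrt\vartheta)$. Define
$$f=Uv,\qquad g=(P_XCP_X+\lambda)^{-1}P_XP_YS^*v.$$
Then $Gf=zf$, and $\langle g,C_\lambda h\rangle=\langle v,SP_Yh\rangle$ for $h\in\mathcal H_X$. In particular $\langle g,C_\lambda f\rangle=1+O(\sqrt\vartheta)$. By (9),
$$\langle g,TP_Yh\rangle=\langle g,C_\lambda Gh\rangle=R^{-1}v^\top DQ\bar Ph=z\langle g,C_\lambda h\rangle\qquad(h\in\mathcal H_X).\tag{15}$$

We have $f-g=(P_XCP_X+\lambda)^{-1}w$ with $w=P_XP_Y^\perp S^*v$. By (2) and Lemma C.1, $\|w\|\lesssim\sqrt\gamma$ and $\|Sw\|\lesssim\gamma$. Since $P_XCP_X+\lambda\succcurlyeq\vartheta/2$ on $\mathcal H_X$, we get $\|S(f-g)\|\lesssim\gamma/\vartheta$ and $|g|_\lambda\lesssim1$.

By symmetry, $f$, $P_Yf$ and $g$ are constant on cells. Each cell has mass $\gtrsim1$, so $L^2$ bounds on such functions are also uniform bounds. With $\xi(x,y)=\varphi(y)-\mu\varphi(x)$, we therefore have, uniformly,
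$$P_Yf(y)-zf(x)=\xi(x,y)+O(\sqrt\vartheta),\qquad g=\varphi+O(\sqrt\vartheta+\gamma/\vartheta).$$
If $|\mu|=1$, then $\xi=0$ almost surely. So the first expression is almost surely $O(\varsigma)$ in all cases.

*Perturbation.* For $g',h\in\mathcal H_X$, set
$$\mathcal D(g',h)=(\hat\rho-\rho)\big[\overline{g'(x)}\,\big(P_Yh(y)-zh(x)\big)\big].$$
By (12), $|\mathcal D(g',f)|\lesssim\varsigma\varepsilon_1|g'|_\lambda$ and $|\mathcal D(g,h)|\lesssim\varepsilon_1|h|_\lambda$.

By (9), (11) and (16), $G$ has a single simple eigenvalue inside $\Gamma$ and a bounded resolvent on $\Gamma$. By (13), Lemma F.1 applies to $G$ and $\hat G$. Since $\langle g',\hat C_\lambda(\hat G-z)f\rangle=\mathcal D(g',f)$, it gives an eigenfunction with $|\hat f-f|_\lambda\lesssim\varsigma\varepsilon_1$. This proves the claims on $\hat f$.

Combining (1) and (15) gives $(\hat z-z)\langle g,\hat C_\lambda\hat f\rangle=\mathcal D(g,\hat f)$. The inner product on the left is close to one, so
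$$|\hat z-z|\lesssim|\mathcal D(g,f)|+\varsigma\varepsilon_1^2.$$
If $|\mu|=1$, then $|\mathcal D(g,f)|\lesssim\sqrt\vartheta\,\varepsilon_0$ by (12), and $\varepsilon_1^2\lesssim m/n\le\varepsilon_0$. Otherwise the integrand of $\mathcal D(g,f)$ is $\varphi(x)\xi(x,y)+O(\sqrt\vartheta+\gamma/\vartheta)$. Its first term does not depend on the landmarks and contributes $O(n^{-1/2})$ by Chebyshev. The rest is bounded by (12). $\square$

## E Proofs of the lower bounds

**Proof of Theorem 4.7.** Let $\kappa=\gamma/\lambda$. The hypotheses imply
$$\sqrt\lambda/c\le\kappa\le1,\qquad n^{-1/2}\le\sqrt\lambda,\qquad m/n\le c\sqrt\lambda.$$
The standing conditions of Appendix D hold for small $c$. We apply that appendix with $u$ equal to the ridge parameter. Admissibility then gives
$$\varepsilon_0\le2\sqrt\lambda\le2c\kappa,\qquad\varepsilon_1\lesssim\sqrt\lambda,\qquad\varepsilon_2\lesssim\sqrt{\lambda\log(1/\lambda)}.$$

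*(a)* Choose a small constant $c_0$, and then $c$ small compared with $c_0$. Set
$$\lambda'=(c_0\kappa)^2,\qquad t=\lambda/\lambda'\le(c/c_0)^2\le\tfrac12.$$
Take the system with $R=N=1$, $\sigma=-1$, and parameters $\gamma'=\kappa\lambda'$ and $\theta'=\lambda'$. Multiply its kernel by $t$. The result is admissible because $t\gamma'=m^{-1/\tau}$.

The estimators for $(tk,\lambda)$ coincide with those for $(k,\lambda')$, and so do the corresponding values of $d$. By Proposition 5.1 and Lemma D.2, for constants $c_3,c_4>0$,
$$\operatorname{Re}\hat z-1\ge c_3\kappa\sqrt{\lambda'}-c_4\big(\lambda'+\sqrt{\lambda'}\,\varepsilon_0\big)\ge c_0\kappa^2\,(c_3-c_4c_0-2c_4c).$$
This is at least $c\kappa^2$.

For the Gaussian kernel, let $\tau=1$ and take $\gamma'=(1-t)\kappa\lambda'$ instead, so that $t(1+m\gamma')=1$. With $a=1-\sqrt{\theta'}$, the quantity $(1/t-a^2)/\theta'$ is at least $1/(2\lambda)$ at $\theta'=\lambda'$ and at most $1/(4\lambda)$ at $\theta'=4\lambda'$. It therefore equals an integer $N\le1/\lambda$ for some $\theta'\in[\lambda',4\lambda']$.

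With these parameters $tk(j,j)=1$ for every state. Place state $j$ on the $j$-th coordinate axis of $\mathbb R^{2m}$, at distance $(-\log(\sqrt t\,a_j))^{1/2}$ from the origin. The Gaussian kernel on these points is exactly $tk$. The system is admissible, since Assumption 4.3 is automatic for $\tau=1$. The extra hypothesis on $m$ makes $m/(N\log2N)$ large, and the preceding estimate holds with other constants.

*(b)* Take $R=2$, $N=1$, $\sigma=1$ and $\theta=\lambda$. By Proposition 5.1 and (14), $|z-\mu|\gtrsim\kappa\sqrt\lambda$. By Lemma D.2,
$$|\hat z-z|\lesssim n^{-1/2}+c\kappa\sqrt\lambda+\lambda\lesssim n^{-1/2}+c\kappa\sqrt\lambda.$$
All other eigenvalues lie outside $\Gamma$. Since $\kappa\sqrt\lambda=\gamma/\sqrt\lambda$, the claim follows for small $c$.

*(c)* Work with the unscaled kernel, and write $\lambda'=\theta'=\lambda$ in case (b). In both cases $\theta'\asymp\lambda'$. On the subspace $\ker\bar P$, which has codimension at most $2$, we have $Gh=0$. There, by (13) and Lemma C.1(2),
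$$|\hat Gh|_{\lambda'}=|(\hat G-G)P_Yh|_{\lambda'}\lesssim\varepsilon_2\sqrt{\lambda'}\,\|h\|.$$
The third singular value of $\tilde C_{\lambda'}^{1/2}\hat G$ is thus $O(\varepsilon_2\sqrt{\lambda'})$. For every $r\ge2$ and every $h$,
$$|(\hat G-\hat G_r)h|_{\lambda'}\lesssim\varepsilon_2\sqrt{\lambda'}\,\|h\|\le\varepsilon_2|h|_{\lambda'}.$$
Lemma D.2 gives $\|\hat f\|\lesssim1$ in both cases. Apply Lemma F.1 to $\hat G$, $\hat G_r$ and $\hat f$. It shows that $\hat G_r$ has exactly one eigenvalue inside $\Gamma$, at distance $O(\varepsilon_2\sqrt{\lambda'})$ from $\hat z$.

The stronger hypothesis on $m$ gives $\varepsilon_2\lesssim c\kappa$. This shift is therefore a small fraction of the leading term $\kappa\sqrt{\lambda'}$ in (a) and (b). $\square$

**Proof of Theorem 4.8.** Take $R=2$, $\mu=-1$, $N=1$, $\sigma=1$, $\gamma=m^{-1/\tau}$ and $\theta=\gamma^{2/3}$. Apply Appendix D with $u=0$, so that its estimates hold for all $\lambda$ on one event. The condition $m\le cn^{3\tau/4}$ gives
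$$\varepsilon_0\le2c^{2/3}\sqrt\theta,\qquad\varepsilon_2^2\lesssim m^{-1/3}\log m.$$

Let $\lambda_1$ be a small constant such that Lemma D.2 applies for $\lambda\le\lambda_1$. In this range, Proposition 5.1 and (14) give
$$|z+1|\gtrsim\lambda+\frac{\gamma\sqrt\theta}{\theta+\lambda}=\lambda+\frac{\theta^2}{\theta+\lambda}\gtrsim\lambda+\theta.$$
On the other hand, $|\hat z-z|\lesssim\sqrt{\lambda+\gamma}\,\varepsilon_0\lesssim c^{2/3}(\lambda+\theta)$. Hence $\operatorname{dist}(-1,\operatorname{Sp}\hat G)\gtrsim\theta$.

For $\lambda>\lambda_1$, use $|\langle g,TP_Yh\rangle|\le\|Sg\|(\|Sh\|+\|SP_Y^\perp h\|)$. With Lemma C.1 and (13), this gives
$$\operatorname{spr}(\hat G)\le|\hat G|_\lambda\le\frac3{3+\lambda_1}+O\big(\sqrt{\gamma/\lambda_1}+\varepsilon_2\big).$$
For large $m$ the right side is bounded away from one, so the same lower bound holds. Since $\theta=m^{-2/(3\tau)}$, the theorem follows. $\square$

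## F Auxiliary and concentration results

For bounded operators $A$ and $A'$, the products $AA'$ and $A'A$ have the same nonzero spectrum, with the same algebraic multiplicities. For $z\ne0$ outside this spectrum,
$$(z-AA')^{-1}=z^{-1}\big(I+A(z-A'A)^{-1}A'\big).\tag{16}$$
The next lemma is standard perturbation theory [8].

**Lemma F.1.** *Let $\Gamma$ be a circle with centre $\mu$ and radius $r_0$. Suppose that $\|(z-A)^{-1}\|\le M$ on $\Gamma$, and that the spectrum of $A$ inside $\Gamma$ is one algebraically simple eigenvalue. If $\|\hat A-A\|\le1/(2M)$, the same holds for $\hat A$ with $2M$ in place of $M$.*

*Let $\hat z$ be this eigenvalue of $\hat A$, and $\hat\Pi$ its Riesz projection. If $|z_0-\mu|\le r_0/2$ and $\|(\hat A-z_0)f\|\le\varepsilon$, then $\hat f=\hat\Pi f$ satisfies*
$$\|\hat f-f\|\le4M\varepsilon,\qquad|\hat z-z_0|\,\|\hat f\|\le2Mr_0\varepsilon.$$

*Proof.* A Neumann series bounds the resolvent on $\Gamma$ along the segment from $A$ to $\hat A$. The Riesz projection varies continuously along this segment, so it keeps rank one. Integrating
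$$(z-\hat A)^{-1}f-\frac f{z-z_0}=\frac{(z-\hat A)^{-1}(\hat A-z_0)f}{z-z_0}$$
over $\Gamma$ gives the first bound. The second follows from $(\hat z-z_0)\hat f=\hat\Pi(\hat A-z_0)f$ and $\|\hat\Pi\|\le2Mr_0$. $\square$

**Lemma F.2.** *Let Assumptions 4.1 and 4.3 hold, and let $0<u\le\|C\|$. Draw $\ell$ i.i.d. points from $\pi$, where $\ell u^\tau\ge32c_\tau\log(8K^2/(\delta'u))$. Let $\bar C$ be their empirical covariance and $P$ the projection on the span of their features. With probability at least $1-\delta'$,*
$$\|C_u^{-1/2}(\bar C-C)C_u^{-1/2}\|\le\tfrac12\qquad\text{and}\qquad\|SP^\perp\|^2\le u.$$

*Proof.* The first bound follows from [11, Lemma J.3]. The second is the usual consequence [12]: if $Ph=0$, then $\langle h,\bar Ch\rangle=0$, so $\|Sh\|^2\le\frac12(\|Sh\|^2+u\|h\|^2)$. $\square$

For $c_1$ large enough, the condition on $\ell$ holds with $u=\gamma_m$ and every $\ell\ge m$.

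**Lemma F.3 (Matrix Bernstein inequality [13, Theorem 1.6]).** *Let $A_i$ be independent centred $p\times p$ random matrices with $\|A_i\|\le b$. Suppose that $\|\sum_i\mathbf EA_iA_i^*\|$ and $\|\sum_i\mathbf EA_i^*A_i\|$ are at most $v$. Then for every $s>0$,*
$$\mathbb P\Big[\Big\|\sum_iA_i\Big\|\ge s\Big]\le2p\exp\Big(-\frac{s^2/2}{v+bs/3}\Big).$$
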